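\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cnd}{Condition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\convd}{\stackrel{\mathcal D}{\rightarrow}}
\DeclareMathOperator{\ex}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A short proof of the Rayleigh limit for the supremum distance
in supersmooth kernel deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Es and Gugushvili showed that, for errors of Gaussian type, the
supremum distance between the deconvolution kernel density estimator
and its mean has a Rayleigh limit law. We obtain their theorem from a
first moment bound and the central limit theorem in the plane, without
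weak convergence of processes. The argument needs no moment condition
and applies to every supersmoothness exponent $\lambda>1$, where the
original required $\lambda=2$.
\end{abstract}

\section{Introduction and results}

Suppose that a sample $Y_1,\ldots,Y_n$ from an unknown density $f$ is
seen only through $X_j=Y_j+Z_j$, where the errors $Z_j$ form an
independent sample from a known density $k$. The $X_j$ are then i.i.d.\
with density $g=f*k$. Given a kernel $w$ and a bandwidth $h>0$, the
estimator of $f$ proposed by \citet{carrollhall} and \citet{stefanski} is
\begin{equation}\label{fnh}
f_{nh}(x)=\frac{1}{2\pi}\int_{-\infty}^{\infty}
e^{-itx}\,\frac{\phi_w(ht)\phi_{emp}(t)}{\phi_k(t)}\,dt .
\end{equation}
We write $\phi_w,\phi_k,\phi_g$ for the Fourier transforms of $w,k,g$,
and $\phi_{emp}(t)=n^{-1}\sum_{j=1}^n e^{itX_j}$. This note concerns the
limit law of
\[
M_n=\sup_{0\leq x\leq 1}|f_{nh}(x)-\ex[f_{nh}(x)]| .
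\]

The answer depends on the tails of $\phi_k$. For polynomial tails (the
\emph{ordinary smooth} case), \citet{bissantz} found a Gumbel limit for
a weighted version of $M_n$, as \citet{bickel} had done for error-free
data. For exponential tails (the \emph{supersmooth} case), pointwise
limit theorems with explicit normalisation are due to
\citet{uh04,uh05}, and \citet{holzmann} obtained a chi-squared limit
with two degrees of freedom for the integrated squared error.
\citet{vanesgug} then proved that $M_n$ has a Rayleigh limit when
$\phi_k$ decays like a Gaussian. Later work on uniform deviations in
the supersmooth case includes the risk bounds of \citet{lounici} and the
bootstrap bands of \citet{kato}, but we know of no second proof of the
Rayleigh limit. Our purpose is to give an elementary one.

We work with the conditions on $k$ and $w$ of \citet{uh05}.

\begin{cnd}\label{condk}
The function $\phi_k$ has no real zeros, and
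\[
\phi_k(t)=C|t|^{\lambda_0}\exp(-|t|^{\lambda}/\mu)\,(1+o(1)),
\qquad |t|\to\infty,
\]
with real constants $\lambda>1$, $\mu>0$, $\lambda_0$ and $C\neq0$.
\end{cnd}

\begin{cnd}\label{condw}
The function $\phi_w$ is real and even, vanishes outside $[-1,1]$ and
equals one at the origin. There are constants $A$ and $\alpha\geq0$ such
that $v^{-\alpha}\phi_w(1-v)\to A$ as $v\downarrow0$.
\end{cnd}

As usual, $\phi_w$ is understood to be bounded. This holds for every
integrable $w$ and for the sinc kernel, and the remark at the end of the
paper shows that it can be dispensed with. Put
$\zeta(h)=\exp(1/(\mu h^\lambda))$ and
\[
a_n=\frac{\sqrt n}{h^{\lambda(1+\alpha)+\lambda_0-1}\zeta(h)},
\qquad
c=\frac{A}{\pi C}\Big(\frac{\mu}{\lambda}\Big)^{1+\alpha}\Gamma(\alpha+1).
\]

\begin{theorem}\label{thm:sup}
Let Conditions \ref{condk} and \ref{condw} hold, and let $V$ have the
Rayleigh density $v\exp(-v^2/2)$, $v\geq0$. If $n\to\infty$ and
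$h=h_n\to0$, then
\[
a_nM_n\convd\frac{|c|}{\sqrt2}\,V .
\]
\end{theorem}

Theorem 1 of \citet{vanesgug} is the special case in which $\lambda=2$,
$\ex[X_1^2]<\infty$, and the $o(1)$ in Condition \ref{condk} is
$o(|t|^{-1})$. (They write $c$ for $|c|$, tacitly taking $A/C\geq0$.)
They asked whether an argument that avoids tightness could relax the
restriction $\lambda=2$. Theorem \ref{thm:sup} shows that it can. For
instance, it covers symmetric stable errors of index $1<\lambda<2$. We
make no claim for $\lambda\leq1$, where even the pointwise asymptotics
are different, see \citet{uh04}.

The original proof splits the estimator into a main term and three
remainders, and verifies tightness of all four processes. It also
imports from \citet{uh05} the pointwise negligibility of the remainders,
the asymptotics of a Laplace integral, and the asymptotic uniformity of
$X_1/h$ modulo $2\pi$. Here the supremum is taken \emph{before} any
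limit. The main term is a sinusoid in $x$ for every $n$, so its supremum
is the modulus of one complex random variable. There is one remainder,
and it is bounded by an integral in which $x$ does not appear. Besides
routine facts on integration and convergence in distribution, we use
only Lindeberg's central limit theorem and the Riemann--Lebesgue lemma.

Several ingredients are borrowed. The observation that only frequencies
within $O(h^{\lambda-1})$ of $1/h$ matter, and the resulting cosine
approximation at a fixed point, are due to \citet{uh04,uh05}. Our Lemma
\ref{lem:weight} adapts the dominated convergence argument behind Lemma
5 of the latter paper. \citet[Lemma 2]{vanesgug} identified the Rayleigh
variable as the amplitude of a sinusoid, namely their limiting Gaussian
process. Bounding an expected supremum by an integral over frequencies
is a classical device, used for example by \citet{parzen} to prove
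uniform consistency.

\section{Proof of Theorem \ref{thm:sup}}

Set
\[
T=\frac1h,\qquad \delta=\frac{\mu}{\lambda}\,h^{\lambda-1},\qquad
\xi_n(t)=\frac{1}{\sqrt n}\sum_{j=1}^n\big(e^{itX_j}-\phi_g(t)\big).
\]
Since $\lambda>1$, we have $\delta\to0$. Throughout, $h$ is so small that
$\delta\leq1$ and $T\geq\pi$.

The integrand in \eqref{fnh} vanishes for $|t|>T$ and takes conjugate
values at $t$ and $-t$. Centring it and substituting $t=T-\delta u$ on
$(0,T)$, we find
\[
a_n\big(f_{nh}(x)-\ex[f_{nh}(x)]\big)
=\re\int_0^\infty q_h(u)\,e^{-i(T-\delta u)x}\,\xi_n(T-\delta u)\,du,
\]
with the nonrandom, possibly complex, weight
\[
q_h(u)=\frac{a_n\delta}{\pi\sqrt n}\,
\frac{\phi_w(1-h\delta u)}{\phi_k(T-\delta u)}
\quad\text{for } 0<u<T/\delta,
\qquad q_h(u)=0\quad\text{otherwise}.
\]
Let $c_h=\int_0^\infty q_h(u)\,du$. Freezing the frequency at $T$ gives
\begin{equation}\label{dec}
a_n\big(f_{nh}(x)-\ex[f_{nh}(x)]\big)
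=\re\big(c_h\,\xi_n(T)\,e^{-iTx}\big)+R_n(x),
\end{equation}
where
\[
R_n(x)=\re\int_0^\infty q_h(u)
\Big(e^{-i(T-\delta u)x}\xi_n(T-\delta u)-e^{-iTx}\xi_n(T)\Big)\,du .
\]
The three lemmas below treat $\xi_n(T)$, $q_h$ and $R_n$ in turn, under
the assumptions of the theorem.

\begin{lemma}\label{lem:clt}
We have $|\xi_n(T)|\convd V/\sqrt2$.
\end{lemma}

\begin{proof}
The variable $\sqrt n\,\xi_n(T)$ is a sum of $n$ independent copies of
$\eta=e^{iTX_1}-\phi_g(T)$, which is centred and satisfies $|\eta|\leq2$.
By the Riemann--Lebesgue lemma,
\[
\ex[|\eta|^2]=1-|\phi_g(T)|^2\to1,\qquad
\ex[\eta^2]=\phi_g(2T)-\phi_g(T)^2\to0 .
\]
Equivalently, the covariance matrix of $(\re\eta,\im\eta)$ tends to half
the identity. Lindeberg's condition holds because $|\eta|\leq 2$. Hence
$\xi_n(T)\convd(N_1+iN_2)/\sqrt2$, with $N_1,N_2$ independent standard
normal, and $|N_1+iN_2|$ is distributed as $V$.
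\end{proof}

\begin{lemma}\label{lem:weight}
There is a constant $K$ such that, for all small $h$ and all $u>0$,
\[
|q_h(u)|\leq Q(u):=Ku^{\alpha}(1+u)^{|\lambda_0|}e^{-u/\lambda}.
\]
Moreover, $c_h\to c$.
\end{lemma}

\begin{proof}
Let $0<u<T/\delta$ and $t=T-\delta u$. By the definitions of $a_n$ and
$\delta$,
\begin{equation}\label{factors}
q_h(u)=\frac{(\mu/\lambda)^{1+\alpha}}{\pi h^{\lambda_0}\zeta(h)\phi_k(T)}
\cdot\frac{\phi_w(1-h\delta u)}{(h\delta)^{\alpha}}
\cdot\frac{\phi_k(T)}{\phi_k(t)} .
\end{equation}
The first factor is free of $u$ and tends to
$(\mu/\lambda)^{1+\alpha}/(\pi C)$ by Condition \ref{condk}. By Condition
\ref{condw}, the second factor tends to $Au^\alpha$ for fixed $u$. Its
modulus is at most a constant times $u^\alpha$, because
$v^{-\alpha}\phi_w(1-v)$ is bounded on $(0,1)$.

For the third factor, write
$\phi_k(s)=L(s)(1+s)^{\lambda_0}\exp(-s^\lambda/\mu)$ for $s\geq0$. The
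function $L$ is continuous, has no zeros and tends to $C\neq0$, so both
$L$ and $1/L$ are bounded. We have
\begin{equation}\label{ratio}
\frac{\phi_k(T)}{\phi_k(t)}=\frac{L(T)}{L(t)}
\Big(1+\frac{\delta u}{1+t}\Big)^{\lambda_0}
\exp\Big(-\frac{T^\lambda-t^\lambda}{\mu}\Big).
\end{equation}
Since $\delta\leq 1$ and
$T^\lambda-t^\lambda\geq T^{\lambda-1}(T-t)=\mu u/\lambda$, the modulus of
\eqref{ratio} is at most a constant times
$(1+u)^{|\lambda_0|}e^{-u/\lambda}$. This proves the bound on $q_h$.

For fixed $u$ we have $t\to\infty$ and $t/T\to1$, so the mean value
theorem gives $T^\lambda-t^\lambda\sim\lambda T^{\lambda-1}\delta u=\mu u$.
Thus \eqref{ratio} tends to $e^{-u}$. By \eqref{factors} and dominated
convergence,
\[
c_h\to\frac{A}{\pi C}\Big(\frac{\mu}{\lambda}\Big)^{1+\alpha}
\int_0^\infty u^\alpha e^{-u}\,du=c. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rem}
We have $\ex\big[\sup_{0\leq x\leq1}|R_n(x)|\big]\to0$.
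\end{lemma}

\begin{proof}
For $s\geq0$ and $0\leq x\leq1$, the inequality $|e^{isx}-1|\leq s$ gives
\begin{equation}\label{key}
\big|e^{-i(T-s)x}\xi_n(T-s)-e^{-iTx}\xi_n(T)\big|
\leq|\xi_n(T-s)-\xi_n(T)|+s\,|\xi_n(T)| ,
\end{equation}
and the right-hand side does not involve $x$. The $X_j$ are i.i.d.\ and a
variance is at most a second moment, so $\ex[|\xi_n(T)|^2]\leq1$ and
\[
\ex\big[|\xi_n(T-s)-\xi_n(T)|^2\big]
\leq\ex\big[|e^{i(T-s)X_1}-e^{iTX_1}|^2\big]=2-2\re\phi_g(s).
\]
The right-hand side of \eqref{key} therefore has expectation at most
$\rho(s):=(2-2\re\phi_g(s))^{1/2}+s$. Taking $s=\delta u$ and using Lemma
\ref{lem:weight} and Fubini's theorem, we get
\[
\ex\Big[\sup_{0\leq x\leq1}|R_n(x)|\Big]
\leq\int_0^\infty Q(u)\,\rho(\delta u)\,du .
\]
Now $\rho(\delta u)\leq2+u$, and $\rho(\delta u)\to0$ for each $u$ because
$\phi_g$ is continuous and $\phi_g(0)=1$. The integral tends to zero by
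dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
For a complex number $z=|z|e^{i\theta}$ we have
$\re(ze^{-iTx})=|z|\cos(Tx-\theta)$. As $T\geq\pi$, the largest absolute
value of this function on $[0,1]$ is exactly $|z|$. Hence \eqref{dec}
implies
\[
\Big|\,a_nM_n-|c_h|\,|\xi_n(T)|\,\Big|\leq\sup_{0\leq x\leq1}|R_n(x)| .
\]
The right-hand side tends to zero in probability by Lemma \ref{lem:rem},
while $|c_h|\,|\xi_n(T)|\convd|c|V/\sqrt2$ by Lemmas \ref{lem:clt} and
\ref{lem:weight}. Slutsky's lemma completes the proof.
\end{proof}

\begin{remark}
The theorem remains true if $\phi_w$ is only integrable, which is needed
in any case for \eqref{fnh} to be defined. By Condition \ref{condw},
$\phi_w$ is bounded on $(r,1)$ for some $0<r<1$. The proof did not use
$\phi_w(0)=1$, so it applies to $\phi_w(s)I_{[|s|>r]}$. Since
$\ex[|\xi_n(t)|]\leq1$, the omitted frequencies change $a_nM_n$ by an
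amount whose expected modulus is at most
\[
\frac{a_nT}{2\pi\sqrt n}\,\|\phi_w\|_1
\sup_{0\leq t\leq rT}\frac{1}{|\phi_k(t)|}
=O\big(h^{-m}\zeta(h)^{r^\lambda-1}\big)
\]
for some constant $m$, and this tends to zero.
\end{remark}

\end{document}
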